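\documentclass[11pt]{article}

\title{Competing with barycenters of experts in geodesic spaces of non-positive curvature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\usepackage{amsthm,amssymb,amsmath}
\usepackage[margin=2.5cm]{geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{pro}[thm]{Proposition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{exm}[thm]{Example}

\newcommand{\esp}{\mathbb{E}}
\newcommand{\R}{\mathbb R}
\newcommand{\M}{\mathcal M}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\sgn}{\mathrm{sgn}}

\begin{document}

\maketitle
\begin{abstract}
Paris (2020) showed that, in a space of non-positive curvature, exponential weights compete with any weighted average of the experts' losses. For Lipschitz losses, we build a forecaster that keeps this guarantee, up to an arbitrarily small constant, and also competes with any weighted barycenter of the experts' predictions. The gap between the two benchmarks is typically linear in the horizon $T$. We replace it by a term of order $\sqrt T\ln T$ that involves no dimension and no lower curvature bound. For the squared distance and $K$ experts, we find the optimal constant in the regret against the best expert, and we show that the minimax regret against barycenters has order $K\ln(eT/K^2)$ in every such space when $K\le\sqrt T$. For larger $K$, we determine the worst case up to the square root of a logarithm and show that the Euclidean rate cannot be attained.
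\end{abstract}

\section{Introduction}
A forecaster who combines expert opinions may hope to do as well as the best expert or, more ambitiously, as well as the best fixed combination of experts. In a vector space both goals are well understood. In an NPC space, that is, a geodesic space of non-positive Alexandrov curvature, the first goal was reached by \citet{Par20}. This paper deals with the second, where combinations are weighted barycenters.

Our main result, Theorem \ref{thm:main}, strengthens the PAC-Bayesian bound of \citet{Par20} by moving the average over experts inside the loss. It holds in every NPC space, including singular and infinite-dimensional ones. It requires the loss to be Lipschitz. This is automatic for the squared distance on a bounded space, and we show that in general it cannot be dropped.

\subsection{Prediction with expert advice}
We use the protocol of \citet{CesLug06}. In round $t\ge1$, each expert $\theta\in\Theta$ announces a point $m_{\theta,t}$ of an NPC space $(\M,d)$. The forecaster then chooses $\hat m_t\in\M$, as a function of everything seen so far, and an outcome $z_t\in\mathcal Z$ is disclosed. For a loss $\ell:\M\times\mathcal Z\to\R$, write
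\[\ell_t:=\ell(\cdot,z_t),\qquad \hat L_T:=\sum_{t=1}^T\ell_t(\hat m_t),\qquad L_{\theta,T}:=\sum_{t=1}^T\ell_t(m_{\theta,t}).\]
Throughout, $\M$ is complete and separable, and each map $\theta\mapsto m_{\theta,t}$ is measurable with bounded range. Unless stated otherwise, no uniform bound on these ranges is assumed. We say that $\ell$ is convex, or $\lambda$-Lipschitz, if every $\ell(\cdot,z)$ is geodesically convex, or $\lambda$-Lipschitz. We say that it is $\beta$-exp-concave if every $e^{-\beta\ell(\cdot,z)}$ is geodesically concave. Here $\lambda,\beta>0$.

For a probability measure $q$ on $\Theta$, let
\[b_t(q):=\underset{m\in\M}{\arg\min}\int_\Theta d^2(m,m_{\theta,t})\dd q(\theta)\]
be the barycenter of the advice with weights $q$. Its cumulative loss, and the cumulative variance of the advice, are
\[\bar L_T(q):=\sum_{t=1}^T\ell_t(b_t(q)),\qquad V_T(q):=\sum_{t=1}^T\int_\Theta d^2(b_t(q),m_{\theta,t})\dd q(\theta).\]
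We want to bound $\hat L_T-\bar L_T(q)$ for all $q$ at once. Dirac masses give back the usual regret.

\subsection{Exponential weights and the Jensen gap}
Given a prior $\pi$ on $\Theta$, the exponentially weighted average (EWA) forecaster predicts $b_t(\pi_t)$, where $\mathrm d\pi_t(\theta)\propto e^{-\beta L_{\theta,t-1}}\dd\pi(\theta)$. Let $D(q\|\pi)$ be the Kullback--Leibler divergence, and define the \emph{Jensen gap}
\[G_T(q):=\int_\Theta L_{\theta,T}\dd q(\theta)-\bar L_T(q).\]
In this notation, the result we improve reads as follows.

\begin{thm}[\citealp{Par20}, Theorem 3.2]
\label{thm:paris}
If $\ell$ is $\beta$-exp-concave (and lower semi-continuous), then for all advice and outcomes the EWA forecaster satisfies
\[\hat L_T\le\inf_q\left\{\bar L_T(q)+\frac{D(q\|\pi)}{\beta}+G_T(q)\right\}.\]
\end{thm}

For $\ell=d^2$ one has $G_T(q)\ge V_T(q)$, by \eqref{eq:var} below. The gap is therefore linear in $T$ when the experts keep disagreeing. The EWA forecaster can really lose that much. With two constant experts $\pm1$ in $[-1,1]$ and $z_t=1/2$, its loss is asymptotic to $T/4$, while one barycenter has loss zero.

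In a vector space, $q\mapsto\ell_t(b_t(q))$ is convex, and the gap is removed by the exponentiated gradient algorithm of \citet{KivWar97}. For the square loss, sharper rates were obtained by \citet{GerYu14}, in parallel with the rates of convex aggregation \citep{Tsy03}. They use Maurey's argument, which replaces $q$ by $n$ sampled experts at a cost of $O(1/n)$ per round. Both methods break down in NPC spaces. The map $q\mapsto\ell_t(b_t(q))$ need not be convex, and sampling can cost $n^{-1/2}$ per round (Example \ref{exm:tripod}). With $K$ experts, Theorem \ref{thm:paris} applied to $n$-tuples then gives only $n\ln K+T/\sqrt n$, which is at best of order $T^{2/3}(\ln K)^{1/3}$.

Later work on online learning in curved spaces includes exponential weights under lower curvature bounds \citep{Par21}, dynamic regret \citep{HuWanAbe23} and curvature-free bounds for horospherically convex losses \citep{SahSha25}. There, the benchmark is a fixed or slowly moving point. We know of no earlier regret bound against barycenters of arbitrary advice in general NPC spaces.

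Our forecaster uses all sample sizes $n=1,4,16,\dots$ together. This is a form of chaining, a method applied to sequential prediction by \citet{CesLug99}, \citet{RakSri14} and \citet{GaiGer15}, and combined with PAC-Bayesian bounds by \citet{AudBou07}. The closest construction is the tree of forecasters of \citet{CesGaiGenGer17}, which rests on uniform coverings. Here the approximations are close only in mean square, by the law of large numbers of \citet{Stu03}, and we link them by penalizing squared distances. Adding a quadratic term to obtain exp-concavity is also the idea behind the surrogate losses of \citet{ErvKoo16}.

\subsection{Organisation of the paper}
Section \ref{sec:geom} collects the geometric tools. Subsection \ref{subsec:chain} builds the forecaster and Subsection \ref{subsec:main} states the main theorem. Subsection \ref{subsec:square} gives upper and lower bounds for the squared distance. Subsections \ref{subsec:lip} and \ref{subsec:open} discuss the Lipschitz assumption and what remains open. Proofs are in Appendix \ref{sec:proofs}.

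\section{Geometric preliminaries}
\label{sec:geom}

\subsection{NPC spaces}
Geodesics are shortest paths run at constant speed. We refer to \citet{BriHaf99} and \citet{Stu03} for background.

\begin{defi}
A complete geodesic space is NPC if, for every point $p$, every geodesic $\gamma:[0,1]\to\M$ from $x$ to $y$ and every $s\in[0,1]$,
\begin{equation}
\label{eq:npc}
d^2(p,\gamma(s))\le(1-s)d^2(p,x)+s\,d^2(p,y)-s(1-s)d^2(x,y).
\end{equation}
\end{defi}

In an NPC space, geodesics are unique and depend continuously on their endpoints. Distance functions and balls are convex, and the projection on a closed convex set is $1$-Lipschitz. Complete metric trees are NPC, and so are products and closed convex subsets of NPC spaces. Any four points satisfy Reshetnyak's inequality \citep[Proposition 2.4]{Stu03}
\begin{equation}
\label{eq:quad}
|d^2(x,z)-d^2(y,z)-d^2(x,z')+d^2(y,z')|\le2\,d(x,y)\,d(z,z').
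\end{equation}
Finally, a family of bounded closed convex sets has a common point as soon as each finite subfamily has one \citep[Theorem 14]{Mon06}.

\subsection{Geodesic convexity}
A function $f$ is $\mu$-convex if $s\mapsto f(\gamma(s))-\frac\mu2s^2d^2(\gamma(0),\gamma(1))$ is convex along every geodesic $\gamma$. Convex means $0$-convex. By \eqref{eq:npc}, each $d^2(\cdot,p)$ is $2$-convex.

\begin{lem}[\citealp{Par20}, Lemma 2.6]
\label{lem:ec}
On a complete geodesic space, exp-concave functions are convex. If $f$ is $\mu$-convex and $L$-Lipschitz with $\mu,L>0$, then $e^{-\mu f/L^2}$ is concave.
\end{lem}

For $\ell=d^2$ on a space of diameter $\Delta$, this gives $\beta=1/(2\Delta^2)$.

\subsection{Barycenters and inductive means}
Let $P$ be a Borel probability measure on $\M$ with bounded support. The following facts are from \citet[Sections 4 and 6]{Stu03}. The function $x\mapsto\int d^2(x,y)\dd P(y)$ has a unique minimizer $b(P)$. If $\sigma^2(P)$ denotes the minimum, then
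\begin{equation}
\label{eq:var}
\int d^2(x,y)\dd P(y)\ge\sigma^2(P)+d^2(x,b(P))\qquad\text{for all }x\in\M.
\end{equation}
The map $b$ is $1$-Lipschitz for the Wasserstein distance $W_1$. If a closed convex set $C$ carries $P$, then $b(P)\in C$, and Jensen's inequality $f(b(P))\le\int f\dd P$ holds for every Lipschitz convex $f$ on $C$.

The \emph{inductive mean} $S_n=S(y_1,\dots,y_n)$ is defined as follows: $S_1=y_1$, and $S_{n+1}$ is the point with parameter $1/(n+1)$ on the geodesic from $S_n$ to $y_{n+1}$.

\begin{lem}[\citealp{Stu03}, proof of Theorem 4.7]
\label{lem:lln}
If $Y_1,\dots,Y_n$ are independent with law $P$, then
\[\esp\,d^2(S(Y_1,\dots,Y_n),b(P))\le\frac{\sigma^2(P)}{n}.\]
\end{lem}

\begin{exm}[The tripod]
\label{exm:tripod}
\normalfont
Let $\mathcal T$ consist of three unit segments $A,B,B'$ glued at an endpoint $o$. For $u\in[-1,1]$, put mass $(1+u)/2$ at the tip of $A$ and mass $(1-u)/4$ at each other tip. At distance $y$ from $o$, the mean squared distance equals $1+y^2-2uy$ on $A$, and is at least $1+y^2$ on $B$ and $B'$. So the barycenter is the point of $A$ at distance $u_+=\max(u,0)$ from $o$. Its squared distance to the tip of $A$ is $(1-u_+)^2$, which is not convex in $u$. At $u=0$, passing to the barycenter of $n$ samples increases the expected squared distance to the tip of $B$ by an amount of order $n^{-1/2}$.
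\end{exm}

\subsection{Mixability of the squared distance}
On an interval, the constant $1/(2\Delta^2)$ improves to $2/\Delta^2$ if the mean is replaced by a better chosen point \citep{Vov90,HauKivWar98}. The same is true on a Euclidean ball \citep{KivWar99}. We extend this to NPC spaces.

\begin{lem}
\label{lem:mix}
Let $\M$ have diameter $\Delta\in(0,\infty)$ and let $\beta=2/\Delta^2$. For every Borel probability measure $P$ on $\M$, there is $m\in\M$ such that
\[e^{-\beta d^2(m,z)}\ge\int e^{-\beta d^2(y,z)}\dd P(y)\qquad\text{for all }z\in\M.\]
\end{lem}

\section{Results}

\subsection{A chained EWA forecaster}
\label{subsec:chain}
In this subsection, $\ell$ is convex and $\lambda$-Lipschitz. The building block is an EWA forecaster that is charged for moving away from a reference point.

\begin{defi}[Anchored forecaster]
Fix $\alpha>0$ and a prior $\rho$ on a measurable space $\Omega$. Suppose that round $t$ starts with advice $(y_{\omega,t})_{\omega\in\Omega}$ and a point $a_t\in\M$, called the anchor. Let $B_t$ be the closed ball of center $a_t$ and radius $\lambda/(2\alpha)$. Let $\tilde y_{\omega,t}$ be the last point of $B_t$ on the geodesic from $a_t$ to $y_{\omega,t}$. Set
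\[F_t:=\ell_t+\alpha\,d^2(\cdot,a_t),\qquad \mathrm d\rho_t(\omega)\propto\exp\Big(-\frac{\alpha}{2\lambda^2}\sum_{s<t}F_s(\tilde y_{\omega,s})\Big)\dd\rho(\omega).\]
The anchored forecaster predicts the barycenter $x_t$ of the points $\tilde y_{\omega,t}$ with weights $\rho_t$.
\end{defi}

\begin{lem}
\label{lem:anchor}
For every $T$ and every probability measure $Q$ on $\Omega$,
\[\sum_{t=1}^TF_t(x_t)\le\int_\Omega\sum_{t=1}^TF_t(y_{\omega,t})\dd Q(\omega)+\frac{2\lambda^2}{\alpha}D(Q\|\rho).\]
\end{lem}

The penalty appears on both sides of this inequality, which allows us to iterate it. Call the elements of $\Theta_j:=\Theta^{4^j}$ \emph{words of level $j$}. To a word $v=(\theta_1,\dots,\theta_{4^j})$, attach the anchor
\[a_{v,t}:=S(m_{\theta_1,t},\dots,m_{\theta_{4^j},t}).\]
Let $\Pi$ be a law on infinite sequences of experts. We assume either that $\Pi=\pi^{\otimes\mathbb N}$, or that $\Theta$ is finite and every word has positive probability. Write $\Pi_j$ for the law of the first $4^j$ terms. For $v\in\Theta_j$, write $\Pi(\cdot|v)$ for the law of the first $4^{j+1}$ terms, given that the sequence starts with $v$.

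\begin{defi}[Chained forecasters]
\label{def:chain}
Fix integers $0\le i\le J$ and positive numbers $\alpha_i,\dots,\alpha_J$ with $\alpha_{j+1}\ge2\alpha_j$. A word $v$ of level $J$ predicts $x_{v,t}:=a_{v,t}$. For $j=J-1,\dots,i$, a word $v$ of level $j$ predicts the output $x_{v,t}$ of the anchored forecaster with parameter $\alpha_j$, prior $\Pi(\cdot|v)$, anchors $a_{v,t}$ and advice $(x_{w,t})_{w\in\Theta_{j+1}}$.
\end{defi}

The points $x_{v,t}$ depend only on the past and on the advice of round $t$. They lie in any closed ball containing that advice. They are measurable in $v$, because geodesics and barycenters are continuous in their data.

\begin{pro}
\label{pro:chain}
Let $q$ be a probability measure on $\Theta$ and let $Q_j:=q^{\otimes4^j}$. Suppose that $D_j:=D(Q_j\|\Pi_j)$ is finite for $j\le J$. Then, for every $T$,
\begin{multline*}
\int_{\Theta_i}\sum_{t=1}^T\big[\ell_t(x_{v,t})+\alpha_id^2(x_{v,t},a_{v,t})\big]\dd Q_i(v)\\
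\le\bar L_T(q)+\sum_{j=i}^{J-1}\left(\frac{9\alpha_jV_T(q)}{2\cdot4^j}+\frac{2\lambda^2(D_{j+1}-D_j)}{\alpha_j}\right)+\frac{\lambda\sqrt{TV_T(q)}}{2^J}.
\end{multline*}
\end{pro}

\subsection{Regret against barycenters}
\label{subsec:main}
Suppose now that $\ell$ is also $\beta$-exp-concave. Fix a prior $\pi$ and $\varepsilon\in(0,1]$. For $J\ge1$ and $k\in\mathbb Z$, let $(x^{J,k}_{\theta,t})_{\theta\in\Theta}$ be the predictions of level $0$ in Definition \ref{def:chain}, with
\[i=0,\qquad\Pi=\pi^{\otimes\mathbb N},\qquad\alpha_j=4^j\,2^k\beta\lambda^2.\]
Enlarge the expert set by adding, for each $(J,k)$, a copy of $\Theta$ with advice $x^{J,k}_{\theta,t}$. Give this copy the measure $w_{J,k}\,\pi$, where
\[w_{J,k}:=\frac{1-e^{-\varepsilon}}{2J(J+1)(|k|+1)(|k|+2)}.\]
Give the original experts the measure $w_0\,\pi$, where $w_0:=1-\sum_{J,k}w_{J,k}\ge e^{-\varepsilon}$. Our forecaster is the EWA forecaster with parameter $\beta$ on this enlarged set. It is deterministic and does not need to know $T$.

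\begin{thm}
\label{thm:main}
Let $\M$ be an NPC space and let $\ell$ be $\beta$-exp-concave and $\lambda$-Lipschitz. For all $T\ge1$ and all advice and outcomes, the forecaster above satisfies
\[\hat L_T\le\inf_q\left\{\bar L_T(q)+\frac{D(q\|\pi)}{\beta}+\min\Big(G_T(q)+\frac\varepsilon\beta,\ \Gamma_T(q)\Big)\right\},\]
where $q$ ranges over all probability measures on $\Theta$ with $D(q\|\pi)<\infty$ and
\[\Gamma_T(q):=15\,\lambda\ln(eT)\sqrt{V_T(q)\,\big(1+D(q\|\pi)\big)}+\frac1\beta\ln\frac{48\ln^4(eT)}{\varepsilon}.\]
\end{thm}

The first term in the minimum recovers Theorem \ref{thm:paris} up to $\varepsilon/\beta$. The second is the improvement. For example, take $K\ge2$ experts in a bounded space and the uniform prior. The regret is then at most $(\ln K+\varepsilon)/\beta$ against the best expert, and at the same time $O(\sqrt{T\ln K}\,\ln T)$ against the best barycenter.

Exp-concavity is used only in the last layer of the construction. Without it, we have the following.

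\begin{thm}
\label{thm:convex}
Let $\ell$ be convex and $\lambda$-Lipschitz, and suppose that the advice of each round has diameter at most $\Delta>0$. For every $\pi$, $T\ge1$ and $\kappa\ge1$, there is a forecaster such that
\[\hat L_T\le\inf_{q:\,D(q\|\pi)\le\kappa}\bar L_T(q)+17\,\lambda\Delta\ln(eT)\sqrt{\kappa T}.\]
\end{thm}

\subsection{The squared distance}
\label{subsec:square}
In this subsection, $\M$ has diameter $\Delta\in(0,\infty)$, $\mathcal Z=\M$ and $\ell=d^2$. This is the setting of \citet[Corollary 3.3]{Par20}, where the regret against the best of $K$ experts is bounded by $2\Delta^2\ln K$. Lemma \ref{lem:mix} divides this constant by four.

\begin{thm}
\label{thm:square}
Replace the barycenter output by the EWA forecaster with the point given by Lemma \ref{lem:mix}. Then the bounds of Theorems \ref{thm:paris} and \ref{thm:main} hold with $\beta=2/\Delta^2$ and $\lambda=2\Delta$. In particular, with $K$ experts one can guarantee
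\[\hat L_T-\min_\theta L_{\theta,T}\le\frac{\Delta^2}{2}\ln K.\]
In no NPC space of diameter $\Delta$ can this hold for all $K$ and $T$ with a smaller constant.
\end{thm}

We turn to the minimax regret against barycenters of $K$ experts,
\[\mathcal R_T(\M,K):=\inf_{\text{forecasters}}\ \sup_{\text{advice, outcomes}}\Big\{\hat L_T-\inf_q\bar L_T(q)\Big\}.\]
From now on, $c$ and $C$ denote positive universal constants.

\begin{thm}
\label{thm:minimax}
Let $T\ge4$ and $K\ge2$.
\begin{enumerate}
\item If $K\le\sqrt T$, then every NPC space of diameter $\Delta$ satisfies
\[c\,\Delta^2K\ln\frac{eT}{K^2}\le\mathcal R_T(\M,K)\le C\Delta^2K\ln\frac{eT}{K^2}.\]
\item Suppose that $K>\sqrt T$ and that $H:=\ln(eK/\sqrt T)$ is at most $T$. Set $\Lambda:=\min\{H,\ln(eT/H)\}$. Then every NPC space of diameter $\Delta$ satisfies
\[\mathcal R_T(\M,K)\le C\Delta^2\,\Lambda\sqrt{TH}.\]
\item Under the assumptions of statement 2, the tripod satisfies
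\[\mathcal R_T(\mathcal T,K)\ge c\,\sqrt\Lambda\,\sqrt{TH}.\]
\end{enumerate}
\end{thm}

Thus, up to $\sqrt T$ experts, the geometry has no effect on the order of the regret. Beyond that point it does. Under the assumptions of statement 2, \citet[Theorem 1]{GerYu14} show that $\mathcal R_T([-1,1],K)\le C\sqrt{TH}$, and a single branch point makes this rate unattainable. Taking $K=T$ in statement 3 also shows that the factor $\ln(eT)$ in the first term of $\Gamma_T(q)$ cannot be replaced by $o(\sqrt{\ln T})$. The lower bound exploits advice that adapts to past outcomes. The same feature separates the sequential complexities of \citet{RakSriTew15} from classical ones.

\subsection{Discussion: On the Lipschitz assumption}
\label{subsec:lip}
In a vector space, exp-concavity alone gives a regret of order $K\ln(T)/\beta$ against all convex combinations of $K$ experts \citep{Cov91,HazAgaKal07}. One might expect a similar bound in NPC spaces under the hypotheses of Theorem \ref{thm:paris} alone. There is none.

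\begin{thm}
\label{thm:nolip}
For every $T$, there are a compact NPC space $\M$ and a continuous $1$-exp-concave loss $\ell:\M\times\{-1,1\}\to[-1,1]$ with the following property. For every forecaster, there are outcomes and advice from three experts such that
\[\hat L_T-\inf_q\bar L_T(q)\ge T\ln(5/4).\]
\end{thm}

\subsection{Discussion: On what remains open}
\label{subsec:open}
Statements 2 and 3 of Theorem \ref{thm:minimax} differ by the factor $\sqrt\Lambda\le\sqrt{\ln(eT)}$, and we have not closed this gap. Our results also say nothing about computation. The chained forecaster keeps a weight for every word, so it is not efficient.

\appendix
\section{Proofs}
\label{sec:proofs}

We repeatedly use the classical argument behind Theorem \ref{thm:paris}. Let $f_1,f_2,\dots$ be bounded measurable functions on a probability space $(\Omega,\rho)$, let $\eta>0$, and let $\mathrm d\rho_t\propto e^{-\eta\sum_{s<t}f_s}\dd\rho$. Suppose that numbers $\hat f_t$ satisfy $e^{-\eta\hat f_t}\ge\int e^{-\eta f_t}\dd\rho_t$. The product of these integrals telescopes, and the Gibbs variational principle gives, for all $Q$,
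\begin{equation}
\label{eq:ew}
\sum_{t=1}^T\hat f_t\le-\frac1\eta\ln\int e^{-\eta\sum_{t\le T}f_t}\dd\rho\le\int\sum_{t=1}^Tf_t\dd Q+\frac{D(Q\|\rho)}\eta.
\end{equation}

\subsection{Proof of Lemma \ref{lem:lln}}
We recall Sturm's argument. Put $e_n=\esp\,d^2(S_n,b(P))$ and $\sigma^2=\sigma^2(P)$, so that $e_1=\sigma^2$. By independence and \eqref{eq:var}, $\esp\,d^2(S_n,Y_{n+1})\ge\sigma^2+e_n$. Hence \eqref{eq:npc} gives
\[e_{n+1}\le\frac{ne_n+\sigma^2}{n+1}-\frac{n(\sigma^2+e_n)}{(n+1)^2}=\frac{n^2e_n+\sigma^2}{(n+1)^2},\]
and the claim follows by induction.

\subsection{Proof of Lemma \ref{lem:mix}}
First let $P=(1-p)\delta_x+p\delta_y$ with $r:=d(x,y)>0$. Let $\gamma:[0,r]\to\M$ be the unit speed geodesic from $x$ to $y$, and set
\[\phi(z):=\frac{d^2(x,z)-d^2(y,z)+r^2}{2r},\qquad\psi(z):=d^2(x,z)-\phi(z)^2.\]
Inequality \eqref{eq:npc} reads
\begin{equation}
\label{eq:line}
d^2(\gamma(s),z)\le(s-\phi(z))^2+\psi(z),
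\end{equation}
with equality for $s\in\{0,r\}$. By \eqref{eq:quad}, $\phi$ is $1$-Lipschitz. Its range thus lies in an interval $I$ of length $\Delta$, which contains $\phi(x)=0$ and $\phi(y)=r$. The lemma is known for the interval $I$ \citep{Vov90,HauKivWar98}, so there is $s\in I$ with
\[e^{-\beta(s-u)^2}\ge(1-p)e^{-\beta u^2}+p\,e^{-\beta(r-u)^2}\qquad\text{for all }u\in I.\]
Taking $u=0$ and $u=r$ gives $|s|\le r$ and $|s-r|\le r$, so $s\in[0,r]$. Now take $u=\phi(z)$, multiply by $e^{-\beta\psi(z)}$ and use \eqref{eq:line}. This shows that $m=\gamma(s)$ works.

The case of finite support follows by merging atoms two at a time. For general $P$, the points $m$ satisfying the required inequality for a given $z$ form a closed ball $B_z$. Given $z_1,\dots,z_k$, the $P$-mean of the bounded map $y\mapsto(e^{-\beta d^2(y,z_j)})_{j\le k}\in\R^k$ lies in the convex hull of its range. It is therefore also the mean under a finitely supported measure, and so $B_{z_1}\cap\dots\cap B_{z_k}\ne\emptyset$. Hence all the balls $B_z$ have a common point.

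\subsection{Proof of Lemma \ref{lem:anchor}}
Let $r=\lambda/(2\alpha)$. On $B_t$, the function $F_t$ is $2\alpha$-convex and has Lipschitz constant at most $\lambda+2\alpha r=2\lambda$. By Lemma \ref{lem:ec}, $e^{-\eta F_t}$ is concave on $B_t$ for $\eta=\alpha/(2\lambda^2)$. By Jensen's inequality in $B_t$, we may apply \eqref{eq:ew} with $f_t(\omega)=F_t(\tilde y_{\omega,t})$ and $\hat f_t=F_t(x_t)$.

It remains to check that $F_t(\tilde y_{\omega,t})\le F_t(y_{\omega,t})$. Let $s=d(a_t,y_{\omega,t})$. If $s\le r$, the two points coincide. Otherwise they are at distance $s-r$, and
\[F_t(y_{\omega,t})-F_t(\tilde y_{\omega,t})\ge-\lambda(s-r)+\alpha(s^2-r^2)=\alpha(s-r)^2\ge0.\]

\subsection{Proof of Proposition \ref{pro:chain}}
Fix the advice and the outcomes. Draw an i.i.d.\ sequence of experts from $q$, and let $v_j$ be the word formed by its first $4^j$ terms. Set
\[U_j:=\esp\sum_{t=1}^T\big[\ell_t(x_{v_j,t})+\alpha_jd^2(x_{v_j,t},a_{v_j,t})\big].\]
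We have to bound $U_i$. Let $\sigma_t^2$ be the $t$-th term of $V_T(q)$. Lemma \ref{lem:lln} gives $\esp\,d^2(a_{v_j,t},b_t(q))\le4^{-j}\sigma_t^2$. By Minkowski's inequality,
\begin{equation}
\label{eq:incr}
\esp\,d^2(a_{v_{j+1},t},a_{v_j,t})\le(2^{-j}+2^{-j-1})^2\sigma_t^2=\frac94\,4^{-j}\sigma_t^2.
\end{equation}

For $j<J$, apply Lemma \ref{lem:anchor} at the word $v_j$, with $Q$ the conditional law of $v_{j+1}$ given $v_j$, and take expectations. By the chain rule for the Kullback--Leibler divergence,
\[U_j\le\esp\sum_{t=1}^T\big[\ell_t(x_{v_{j+1},t})+\alpha_jd^2(x_{v_{j+1},t},a_{v_j,t})\big]+\frac{2\lambda^2(D_{j+1}-D_j)}{\alpha_j}.\]
Since $2\alpha_j\le\alpha_{j+1}$, the triangle inequality gives
\[\alpha_jd^2(x_{v_{j+1},t},a_{v_j,t})\le\alpha_{j+1}d^2(x_{v_{j+1},t},a_{v_{j+1},t})+2\alpha_jd^2(a_{v_{j+1},t},a_{v_j,t}).\]
Together with \eqref{eq:incr}, this yields
\[U_j\le U_{j+1}+\frac{9\alpha_jV_T(q)}{2\cdot4^j}+\frac{2\lambda^2(D_{j+1}-D_j)}{\alpha_j}.\]
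At level $J$ the penalty vanishes. The Lipschitz property and the Cauchy--Schwarz inequality give
\[U_J=\esp\sum_{t=1}^T\ell_t(a_{v_J,t})\le\bar L_T(q)+\lambda2^{-J}\sum_{t=1}^T\sigma_t\le\bar L_T(q)+\lambda2^{-J}\sqrt{TV_T(q)}.\]
Summing over $j$ completes the proof.

\subsection{Proof of Theorem \ref{thm:main}}
Fix $q$ and write $D=D(q\|\pi)$, $\kappa=1+D$, $V=V_T(q)$ and $\tau=\ln(eT)$. By Jensen's inequality, \eqref{eq:ew} applies on the enlarged expert set with $\eta=\beta$. Placing $q$ on the original experts, and then on the copy $(J,k)$, we get
\begin{align}
\hat L_T&\le\bar L_T(q)+G_T(q)+\frac{D+\varepsilon}\beta,\label{eq:top1}\\
\hat L_T&\le\int_\Theta\sum_{t=1}^T\ell_t(x^{J,k}_{\theta,t})\dd q(\theta)+\frac{D+\ln(1/w_{J,k})}\beta.\label{eq:top2}
\end{align}
Inequality \eqref{eq:top1} is the first half of the claim.

For the second half, note that $G_T(q)\le\lambda\sqrt{TV}$ by the Lipschitz property. If $\kappa\ge T$ or $\beta\lambda\sqrt{TV}\le1$, then
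\[G_T(q)+\frac\varepsilon\beta\le\lambda\sqrt{\kappa V}+\frac2\beta\le\Gamma_T(q),\]
and \eqref{eq:top1} suffices. Otherwise $T\ge2$ and $y:=\sqrt\kappa/(\beta\lambda\sqrt V)<T$. Choose $J=\lceil\log_4T\rceil$, and $k$ such that $y\le2^k<2y$. Then $\alpha:=2^k\beta\lambda^2=s\lambda\sqrt{\kappa/V}$ for some $s\in[1,2)$.

The loss is convex by Lemma \ref{lem:ec}, so Proposition \ref{pro:chain} applies, with $\alpha_j=4^j\alpha$ and $D_j=4^jD$. Each term of the sum over $j$ equals
\begin{equation}
\label{eq:level}
\frac92\alpha V+\frac{6\lambda^2D}{\alpha},
\end{equation}
which is at most $(9s/2+6/s)\lambda\sqrt{\kappa V}\le12\lambda\sqrt{\kappa V}$. The last term in the proposition is at most $\lambda\sqrt V$. Since $12J+1\le13\tau$, the integral in \eqref{eq:top2} is at most $\bar L_T(q)+13\tau\lambda\sqrt{\kappa V}$.

It remains to bound $1/w_{J,k}$. We have $1-e^{-\varepsilon}\ge\varepsilon/2$ and $J(J+1)\le2\tau^2$. If $k\ge0$, then $k\le1+\log_2T$, so that $2(k+1)(k+2)\le12\tau^2$. If $k<0$, then
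\[\ln\big(2(|k|+1)(|k|+2)\big)\le2^{|k|+1}\le\frac2y\le2\beta\lambda\sqrt{\kappa V}.\]
In both cases, $\ln(1/w_{J,k})\le\ln(48\tau^4/\varepsilon)+2\beta\lambda\sqrt{\kappa V}$. Substituting in \eqref{eq:top2} gives $\hat L_T\le\bar L_T(q)+D/\beta+\Gamma_T(q)$.

\subsection{Proof of Theorem \ref{thm:convex}}
Set $\alpha=(\lambda/\Delta)\sqrt{\kappa/T}$. Use Definition \ref{def:chain} with $i=0$, $J=1+\lfloor\log_4T\rfloor$, $\Pi=\pi^{\otimes\mathbb N}$ and $\alpha_j=4^j\alpha$. Fix an expert $\theta_0$. Combine the predictions $x_{\theta,t}$ of level $0$ by the anchored forecaster with parameter $\alpha/2$, prior $\pi$ and anchors $m_{\theta_0,t}$.

Since $a_{\theta,t}=m_{\theta,t}$, we have $\frac\alpha2d^2(x_{\theta,t},m_{\theta_0,t})\le\alpha d^2(x_{\theta,t},a_{\theta,t})+\alpha\Delta^2$. Also $V_T(q)\le T\Delta^2$. If $D(q\|\pi)\le\kappa$, then Lemma \ref{lem:anchor}, Proposition \ref{pro:chain} and \eqref{eq:level} give
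\[\hat L_T-\bar L_T(q)\le\alpha T\Delta^2+\frac{4\lambda^2\kappa}\alpha+J\Big(\frac92\alpha T\Delta^2+\frac{6\lambda^2\kappa}\alpha\Big)+\lambda\Delta\sqrt T\le\Big(6+\frac{21J}2\Big)\lambda\Delta\sqrt{\kappa T}.\]
Finally, $6+21J/2\le17\ln(eT)$.

\subsection{Proof of Theorem \ref{thm:square}}
\label{subsec:proofsquare}
The loss $d^2$ is convex and $2\Delta$-Lipschitz. Apart from convexity, the proofs of Theorems \ref{thm:paris} and \ref{thm:main} use exp-concavity only to verify the hypothesis of \eqref{eq:ew} for the final prediction. Lemma \ref{lem:mix} provides that hypothesis with $\eta=2/\Delta^2$.

For optimality, restrict the advice and the outcomes to a geodesic segment of length $r$, where $r<\Delta$ is arbitrary. Projecting the predictions on the segment does not increase their loss, so the game is at least as hard as on an interval of length $r$. There, the minimax regret is at least $(r^2/2-o(1))\ln K$ as $T$ and then $K$ tend to infinity \citep{HauKivWar98}. Let $r\to\Delta$.

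\subsection{Proof of Theorem \ref{thm:minimax}: upper bounds}
Rescale so that $\Delta=1$. Then $\ell$ is $2$-Lipschitz and $\frac12$-exp-concave, and $V_T(q)\le T$. Let $\Pi$ be Laplace's mixture, that is, the average of $p^{\otimes\mathbb N}$ over $p$ uniform in the simplex. A string of length $n$ with letter counts $n_1,\dots,n_K$ has $\Pi$-probability
\[\binom{n+K-1}{n}^{-1}\frac{n_1!\cdots n_K!}{n!},\]
whereas its $q^{\otimes n}$-probability is at most $n_1!\cdots n_K!/n!$. Hence $D_j\le h(4^j)$ for every $q$, where
\[h(n):=n\ln(1+K/n)+K\ln(1+n/K)\ge\ln\binom{n+K}n.\]
The function $h$ is increasing, and
\begin{equation}
\label{eq:h}
h(n)\le n\ln\big(e(1+K/n)\big),\qquad h(n)\le K\ln\big(e(1+n/K)\big).
\end{equation}

Take $\alpha_j=2^j\sqrt{h(4^{j+1})/T}$, so that $\alpha_{j+1}\ge2\alpha_j$. Combine the predictions of level $i$ by the EWA forecaster with prior $\Pi_i$ and parameter $1/2$. By \eqref{eq:ew} and Proposition \ref{pro:chain}, for all $0\le i\le J$,
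\begin{equation}
\label{eq:master}
\mathcal R_T(\M,K)\le2h(4^i)+25\sqrt T\sum_{j=i+1}^J2^{-j}\sqrt{h(4^j)}+2^{1-J}T.
\end{equation}
The second bound in \eqref{eq:h} gives, for every integer $l\ge0$,
\begin{equation}
\label{eq:tail}
\sum_{j>l}2^{-j}\sqrt{h(4^j)}\le\sqrt K\sum_{r\ge1}2^{-l-r}\sqrt{\ln\big(e(1+4^l/K)\big)+r\ln4}\le C\sqrt{\frac K{4^l}\ln\big(e(1+4^l/K)\big)}.
\end{equation}

\emph{Case $K\le\sqrt T$.} Choose $i$ with $T/K\le4^i<4T/K$, and $J\ge i$ with $2^J\ge T$. Then $\ln(e(1+4^i/K))\le C\ln(eT/K^2)$. By \eqref{eq:h} and \eqref{eq:tail} with $l=i$, each of the three terms in \eqref{eq:master} is at most $CK\ln(eT/K^2)$.

\emph{Case $K>\sqrt T$ and $H\le T$.} Let $i$ and $J$ be the least non-negative integers with $4^i\ge\sqrt{T/H}$ and $4^J\ge T/H$. For $j\ge i$ we have $K/4^j\le\sqrt H\,e^{H-1}$, so $h(4^j)\le C4^jH$ by \eqref{eq:h}. The first and last terms in \eqref{eq:master} are therefore at most $C\sqrt{TH}$, and each term of the sum is at most $C\sqrt H$.

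The sum has at most $J\le C\ln(eT/H)$ terms. On the other hand, let $l$ be the least integer with $l\ge i$ and $4^l\ge K$. Then $l-i\le CH$, and by \eqref{eq:tail} the terms with $j>l$ add up to at most $C$. The sum is thus at most $C\Lambda\sqrt H$, as required.

\subsection{Proof of Theorem \ref{thm:minimax}: lower bound in statement 1}
In this proof and the next, $\pi$ denotes the usual constant. Note that $\mathcal R_T(\M,K)$ is non-decreasing in $K$, since experts can be duplicated.

Barycenters of points on a geodesic segment are their ordinary means. As in Subsection \ref{subsec:proofsquare}, it therefore suffices to treat $\M=[-1,1]$. We use a Bayesian argument in the spirit of \citet{Vov01}.

Let $k$ be the power of two with $K/4<k\le K/2$, and let $W$ be a $k\times k$ Hadamard matrix. Play $k$ blocks of $N=\lfloor T/k\rfloor$ rounds. In any remaining round, all experts predict the outcome. We use $2k$ experts, whose advice in block $i$ is $\pm W_{ij}$, $j\le k$. Every vector $w\in\R^k$ with $\|w\|_2\le1$ is the list of blockwise predictions of some barycenter, because
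\[\|W^{-1}w\|_1\le\sqrt k\,\|W^{-1}w\|_2=\|w\|_2.\]

Let $r=1/(2\sqrt k)$. Draw $w_1,\dots,w_k$ independently from the density $r^{-1}\cos^2(\pi u/(2r))$ on $[-r,r]$, whose Fisher information is $\pi^2/r^2=4\pi^2k$. In block $i$, draw independent outcomes in $\{-1,1\}$ with mean $w_i$. Each has Fisher information $1/(1-w_i^2)\le4/3$.

The van Trees inequality \citep{GilLev95} bounds the Bayes quadratic risk from below by the inverse of the sum of the prior information and the mean sample information. After $s$ outcomes of block $i$, it gives
\[\esp\big[(\hat m_t-z_t)^2-(w_i-z_t)^2\big]=\esp(\hat m_t-w_i)^2\ge\frac1{4s/3+4\pi^2k}\ge\frac{3}{4(s+30k)}.\]
Summing over $0\le s<N$ and over the blocks, and using $N\ge T/(2k)$, we obtain
\[\mathcal R_T([-1,1],K)\ge\frac{3k}4\ln\Big(1+\frac N{30k}\Big)\ge\frac{3K}{16}\ln\Big(1+\frac T{15K^2}\Big)\ge cK\ln\frac{eT}{K^2}.\]

\subsection{Proof of Theorem \ref{thm:minimax}: statement 3}
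We first show that, for all integers $\kappa,J\ge1$,
\begin{equation}
\label{eq:claim}
T\ge800\,\kappa J4^J\ \text{ and }\ K\ge3000\cdot2^{\kappa+J}\sqrt T\quad\Longrightarrow\quad\mathcal R_T(\mathcal T,K)\ge\sqrt{\kappa JT/800}.
\end{equation}
Set
\[N=\Big\lfloor2^{-J}\sqrt{T/(800\kappa J)}\Big\rfloor\ge1,\qquad p=400\cdot4^JN,\qquad n=100p.\]

\emph{Outcomes.} Let $\xi_1,\dots,\xi_T$ be independent uniform signs. The outcome $z_t$ is the tip of $A$ if $\xi_t=1$, and the tip of $B$ otherwise. These tips are at distance $2$, so any prediction independent of $\xi_t$ has expected loss at least $1$. The point of $A$ at distance $y$ from $o$ has loss $1-(2\xi_ty-y^2)$, and we call $2\xi_ty-y^2$ its gain. It suffices to find weights, chosen in hindsight, whose barycenters have expected total gain at least $\sqrt{\kappa JT/800}$.

\emph{Directions.} The game has $\kappa$ phases, each made of stages $l=1,\dots,J$. A phase starts from the standard basis $E_0$ of $\R^p$. Stage $l$ turns $E_{l-1}$ into an orthonormal family $E_l$ of $p/2^l$ vectors, as follows.

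Split $E_{l-1}$ into pairs. To each pair $(e,e')$, devote a block of $2N_l$ rounds, where $N_l=2^lN$. Put $x=(e+e')/\sqrt2$. The \emph{direction} $x_t$ equals $x$ in the first half of the block and $-x$ in the second half. Let $X$ be the sum of the $\xi_t$ over the block. If $X>0$, put $(e+e')/\sqrt2$ in $E_l$. Otherwise, put $(e-e')/\sqrt2$ in $E_l$.

Each $x_t$ depends only on $\xi_1,\dots,\xi_{t-1}$. The phases use $2pNJ\kappa\le T$ rounds in total. In any remaining round, all experts predict $o$.

Let $w_k$ be the normalized sum of the family $E_J$ of phase $k$. By downward induction on $l$, $w_k$ is a combination of the vectors of $E_l$ with coefficients $\pm r_l$, where $r_l=\sqrt{2^l/p}$. For a block of stage $l$ in phase $k$, the vector $x$ belongs to $E_l$ if $X>0$, and is orthogonal to $E_l$ otherwise. Hence
\begin{equation}
\label{eq:margin}
|\langle w_k,x\rangle|=r_l\,\mathbf 1\{X>0\}.
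\end{equation}

\emph{Advice.} Let $g_1,\dots,g_n$ be independent standard Gaussian vectors in $\R^p$, independent of the signs. To each index $(i,s)\in\{1,\dots,n\}\times\{-1,1\}^\kappa$, attach two experts. In a round of phase $k$, both predict the tip of $A$ if $s_k\,\sgn\langle g_i,x_t\rangle=1$. Otherwise, one predicts the tip of $B$ and the other the tip of $B'$. The number of experts is $2n2^\kappa\le3000\cdot2^{\kappa+J}\sqrt T\le K$.

\emph{Weights.} For $\zeta\in\{-1,1\}$, let $q_\zeta$ be uniform on the $2n$ experts with indices
\[\big(i,(\zeta\,\sgn\langle g_i,w_k\rangle)_{k\le\kappa}\big),\qquad1\le i\le n.\]
Consider a block of stage $l$ in phase $k$, and set
\[U=\frac1n\sum_{i=1}^n\sgn\langle g_i,w_k\rangle\,\sgn\langle g_i,x\rangle.\]
By Example \ref{exm:tripod}, $b_t(q_\zeta)$ lies on $A$. Its distance from $o$ is $(\zeta U)_+$ in the first half of the block and $(-\zeta U)_+$ in the second half. Averaged over the two values of $\zeta$, the gain of the block is thus $X|U|-N_lU^2$.

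Given all the signs, $U$ has variance at most $1/n$. By Sheppard's formula, its conditional mean is $\mu=\frac2\pi\arcsin\langle w_k,x\rangle$. By \eqref{eq:margin}, $\mu=0$ if $X\le0$, and $2r_l/\pi\le|\mu|\le r_l$ if $X>0$. Moreover $n^{-1/2}\le r_l/10$ and $\esp X_+=\esp|X|/2$. Khintchine's inequality with constant $1/\sqrt2$ \citep{Sza76} gives $\esp|X|\ge\sqrt{N_l}$. Therefore
\[\esp\big[X|U|\big]\ge\esp\big[X|\mu|\big]-\frac{\esp|X|}{\sqrt n}\ge\Big(\frac1\pi-\frac1{10}\Big)r_l\,\esp|X|\ge\frac{r_l\sqrt{N_l}}5,\qquad\esp\,U^2\le2r_l^2.\]

Since $r_l\sqrt{N_l}=2^{l-J}/20\le1/20$, the expected gain of the block is at least $r_l\sqrt{N_l}/10=2^{l-J}/200$. Stage $l$ has $p/2^l$ blocks, so the expected total gain is at least
\[\frac{\kappa Jp}{200\cdot2^J}=2\kappa J2^JN\ge\sqrt{\kappa JT/800}.\]
This proves \eqref{eq:claim}.

\emph{Choice of parameters.} Let $c_0=10^{-5}$. If $H<1/c_0$, then $\sqrt{\Lambda TH}\le C\sqrt T$, and the result follows from statement 1 with $\lfloor\sqrt T\rfloor$ experts. Otherwise, take $\kappa=\lceil c_0H\rceil$ and $J=\lceil c_0\Lambda\rceil$, so that $J\le\kappa\le2c_0H$. Then
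\[3000\cdot2^{\kappa+J}\le3000\,e^{4c_0H}\le e^{H-1}=K/\sqrt T.\]
Also $J4^J\le8^J\le8e^\Lambda\le8eT/H$, whence $800\kappa J4^J\le12800\,e\,c_0T\le T$. So \eqref{eq:claim} applies, and gives $\mathcal R_T(\mathcal T,K)\ge c\sqrt{\Lambda TH}$.

\subsection{Proof of Theorem \ref{thm:nolip}}
Let $\delta=2^{-T-1}$. Let $Y$ be the tree formed by $[-2,2]$ and a segment of length $\delta$ attached at $0$, and call the free end of that segment $y_0$. For $y\in Y$, let $s(y)$ be its projection on $[-2,2]$ and $r(y)$ its distance to $[-2,2]$. The functions $r\pm s=d(\cdot,\mp2)-2$ are convex. Hence so are the functions
\[f_z(y,u):=r(y)+z\,(s(y)-u),\qquad z\in\{-1,1\},\]
on the NPC space $Y\times\R$. The set $\M:=\{f_1\le\delta,\ f_{-1}\le\delta\}$ is compact and convex. Since $f_1+f_{-1}=2r\ge0$, we have $|f_z|\le\delta$ on $\M$. The loss
\[\ell(m,z):=-\ln\Big(1-\frac{f_z(m)}{2\delta}\Big)\]
is thus continuous and $1$-exp-concave, with values in $[-1,1]$. For every $m$, at least one outcome $z$ has $\ell(m,z)\ge0$.

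We now run the usual bisection adversary for thresholds. Set $c_1=0$. In round $t$, the three experts predict the following points of $\M$:
\[(1-c_t,\,1-c_t),\qquad(-1-c_t,\,-1-c_t),\qquad(y_0,0).\]
Choose $z_t$ with $\ell(\hat m_t,z_t)\ge0$, and set $c_{t+1}=c_t+2^{-t}z_t\in(-1,1)$. Then $\hat L_T\ge0$. The number $a:=c_{T+1}$ satisfies $z_t(a-c_t)\ge2^{-T}>\delta$ for all $t\le T$.

Take $q=(\frac{1+a}4,\frac{1-a}4,\frac12)$. Barycenters in $Y\times\R$ are computed coordinatewise, and the second coordinate of $b_t(q)$ is $u_t=(a-c_t)/2$. On the half $\{s:z_ts>0\}$ of $[-2,2]$, the distance to $y_0$ equals $|s+z_t\delta|$. There, the mean squared distance to the first coordinates of the advice is a quadratic function with vertex $u_t-z_t\delta/2$. Since $\delta/2<z_tu_t<1$, this vertex is interior to that half. It is a local minimizer of a convex function on $Y$, and hence the global one.

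It follows that $f_{z_t}(b_t(q))=-\delta/2$ in every round. Therefore $\bar L_T(q)=-T\ln(5/4)$, which proves the theorem.

\end{document}
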